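# The Price of a Wrong Bandwidth for Kernel MMD in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose two distributions on $\mathbb R^d$ have Maximum Mean Discrepancy (MMD) at least $\varepsilon$ at one bandwidth. How small can their MMD be at another? The known comparisons lose a factor exponential in $d$. We show that the true loss is polynomial. For both the Gaussian and the Laplace kernel, the least possible $\mathrm{MMD}^2$ has order exactly $d^{-k}$, where $k$ is an integer that jumps at thresholds in $\varepsilon$ which we identify. For the Gaussian kernel we also determine the loss when $\varepsilon$ and the bandwidth ratio vary with $d$. In high dimensions, overestimating the bandwidth costs as much as underestimating it. Finally, we give fair alternatives against which the median heuristic needs order $d^k$ samples, while every other fixed multiple of it is consistent however slowly the sample size grows.

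## 1 Introduction

A kernel two-sample test [Gretton et al., 2012a] requires a bandwidth, and the user seldom knows the right one. Reddi et al. [2014] computed the effect of this choice for three parametric pairs of high-dimensional distributions. Their pairs are *fair*, in the sense that the KL divergence stays constant as $d$ grows. Three lessons emerged. Constant factors in the bandwidth are immaterial. A bandwidth of too small an order makes the MMD exponentially small. A bandwidth of too large an order costs only a polynomial factor, so one should err on that side.

We ask which of these lessons belong to the kernel and which to the examples. We assume only that $p$ and $q$ are separated at some bandwidth, and determine how much of that separation must survive at another.

## 2 Summary of Contributions

**Comparing two bandwidths.** The closest earlier results are inclusions between reproducing kernel Hilbert spaces (RKHSs), in Steinwart et al. [2006] and Zhang and Zhao [2011, Prop. 3.5]. Dividing a Gaussian bandwidth by $\lambda>1$ reduces $\mathrm{MMD}^2$ by at most a factor $\lambda^d$, and multiplying it admits no linear bound. For the Laplace kernel the factor is $\lambda^d$ in both directions. These inclusion constants are optimal. We show that a nonlinear comparison is polynomial in $d$ in both directions (Theorem 1), and we find the exact exponent (Theorem 2).

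**Underestimating and overestimating.** For mean differences, Ramdas et al. [2015] proved that power does not depend on the bandwidth once it is well above the median heuristic. Over all pairs, large bandwidths have no such advantage. In high dimensions the two errors have the same price to first order in the exponent, and in low dimensions overestimating is far worse (Theorem 3). On a uniform grid, order $\log d$ bandwidths are necessary and sufficient for a dimension-free polynomial comparison (Theorem 4).

**Median heuristic.** The heuristic is known to fail when the difference lies at a scale far from the median distance [Gretton et al., 2012b], and when low-order moments agree [Yan and Zhang, 2022]. We exhibit a different failure, in which the median is the only bad bandwidth of its order (Theorem 5).

Our tools are classical. They include the two-constants argument of potential theory [Ransford, 1995], the Carlson–Beurling inequality, greedy approximation [Jones, 1992], and Schoenberg's [1938] link between high dimensions and Laplace transforms. The decomposition in Appendix E was suggested by the representation of Dovbysh and Sudakov [1982].

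## 3 MMD at Two Bandwidths in High Dimensions

Write the kernel with bandwidth $\gamma$ as $e^{-tD(x,y)}$. For the Gaussian kernel, $D=\|x-y\|_2^2$ and $t=1/(2\gamma^2)$. For the Laplace kernel, $D=\|x-y\|_1$ and $t=1/\gamma$. For Borel probability measures $p\ne q$ on $\mathbb R^d$, put $\mu=p-q$ and
$$F(t)=\mathrm{MMD}_t^2(p,q)=\iint e^{-tD}\,d\mu\,d\mu\in(0,2].$$
After rescaling the data, the good bandwidth is $t=1$ and the one in use is $t=\tau\neq1$. Thus $\tau>1$ is an underestimated bandwidth and $\tau<1$ an overestimated one. We study
$$W_d(\varepsilon,\tau)=\inf\{F(\tau):F(1)\ge\varepsilon^2\},\qquad 0<\varepsilon<\sqrt2 .$$
The answer is expressed through
$$\rho=\frac{|\tau-1|}{\tau+1},\qquad g=\log\frac1\rho,\qquad \ell=\log\frac2\varepsilon,\qquad K=\frac{\ell}{g}.$$
All four are unchanged when $\tau$ is replaced by $1/\tau$. Below, $c$ and $C$ denote positive constants that may change from line to line. All proofs are in the Appendix.

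### 3.1 The Bandwidth as a Complex Variable

The function $F$ is holomorphic on $\mathbb H=\{\operatorname{Re}z>0\}$, where $|F|\le4$. Let $\delta(z,z')=|z-z'|/|z+\overline{z'}|$ be the pseudo-hyperbolic metric on $\mathbb H$, so that $\rho=\delta(1,\tau)$.

**Lemma 1.** *For either kernel and each $\tau>0$, there is a continuous curve $z_\tau:[0,\frac12]\to\mathbb H$ with $\delta(z_\tau(x),\tau)=x$ and $|F(z_\tau(x))|\le e^{3dx^2}F(\tau)$.*

So a small MMD at one bandwidth makes $F$ small on an arc of length about $d^{-1/2}$. Propagating this to $t=1$ gives the following inequality.

**Theorem 1.** *For either kernel and all $d,\varepsilon,\tau$,*
$$W_d(\varepsilon,\tau)\ \ge\ \frac{\varepsilon^4}{4}\left(\frac{\min(1,K/d)}{10^6}\right)^{K}.$$

### 3.2 Example: Gaussian Kernel for Scale Mixtures of Normal Distributions

For a finite signed measure $\nu$ on $[0,\infty)$, let $L_\nu(t)=\int e^{-ta}\nu(da)$ and $P_\nu=\int\mathcal N(0,aI/d)\,\nu(da)$. The Fourier transform of $P_\nu$ is $L_\nu(\|w\|^2/2d)$, and the spectral measure of the Gaussian kernel is $\mathcal N(0,2tI)$. Hence, if $p-q=P_\nu$,
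$$F(t)=\mathbb E\,L_\nu(tV)^2,\qquad V\sim\chi^2_d/d. \tag{1}$$
A zero of $L_\nu$ therefore creates a bandwidth at which the MMD nearly vanishes.

**Lemma 2.** *Let $t_1,\dots,t_N>0$ lie on the same side of $1$, with repetitions allowed, and let $M=\sum_j\min(t_j,1/t_j)$. There are normal scale mixtures $p,q$ such that, for the Gaussian kernel,*
$$F(1)\ge\frac{c}{1+M}\prod_j\delta(1,t_j)^2,$$
*and $F(t)\le(8k/d)^k$ at every $t$ that occurs $k$ times in the list. The constant $c$ is absolute.*

### 3.3 The Exact Power of the Dimension

Fix $\tau$. Call a pair $(\nu_1,\nu_2)$ of signed measures on $[0,\infty)$ *$k$-admissible* if $L_{\nu_1}$ and $L_{\nu_2}$ vanish to order at least $k$ at $\tau$, and
$$\|\nu_1^+\|+\|\nu_2^+\|\le1,\qquad \|\nu_1^-\|+\|\nu_2^-\|\le1. \tag{2}$$
Define
$$\varepsilon_k^2=\sup\{L_{\nu_1}(1)^2+L_{\nu_2}(1)^2:(\nu_1,\nu_2)\text{ is $k$-admissible}\}.$$
This is a moment problem on the half-line. It involves neither the dimension nor the kernel.

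**Theorem 2.** *We have $\sqrt2=\varepsilon_0>\varepsilon_1>\varepsilon_2>\cdots$ and $c\rho^k/\sqrt{1+kg}\le\varepsilon_k\le2\rho^k$. For either kernel,*
$$\varepsilon_{k+1}<\varepsilon<\varepsilon_k\quad\Longrightarrow\quad W_d(\varepsilon,\tau)\asymp d^{-k},$$
*with constants depending only on $\varepsilon$ and $\tau$.*

The exponent is a staircase in $\varepsilon$, and every nonnegative integer occurs. Above $\varepsilon_1$ the dimension costs nothing.

### 3.4 Bandwidth Choice: Too Small or Too Large

We now let all parameters vary. Put $\Lambda=\max(\tau,1/\tau)$ and assume $\Lambda\ge2$. Then $\frac38\Lambda\ell\le K\le\frac12\Lambda\ell$.

**Theorem 3.** *Consider the Gaussian kernel with $\Lambda\ge2$.*

*(a) Along any sequence with $\varepsilon\to0$ and $K/d\to0$,*
$$\log(1/W_d)\sim K\log(d/K).$$

*(b) For all $d$ and all $\varepsilon$ below an absolute constant, up to absolute constant factors,*
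$$\log(1/W_d)\asymp\begin{cases}K\log(2+d/K)&\text{if }K\le d\text{ or }\tau<1,\\ \ell+d\log(1+K/d)&\text{if }K>d\text{ and }\tau>1.\end{cases}$$

The theorem remains true if we require bounded KL divergence. Indeed, replacing $(p,q)$ by $(\frac{2p+q}3,\frac{p+2q}3)$ divides $F$ by $9$ and makes the divergence at most $\log2$.

**High dimensions.** The mean-shift example of Reddi et al. [2014] has $\varepsilon^2\asymp1/d$ at the median heuristic.

**Corollary 1.** *Let $\varepsilon^2\asymp1/d$ and $0<\eta<1/2$. Whether the bandwidth $\gamma$ is divided or multiplied by $d^\eta$,*
$$W_d=\exp\Big(-\big(\tfrac{1-2\eta}{4}+o(1)\big)\,d^{2\eta}\log^2d\Big).$$

The decay $\exp(-\Theta(d^{2\eta}))$ that they found for underestimation is therefore the worst possible, up to $\log^2d$ in the exponent. The mild decay that they found for overestimation is a property of their examples.

**Fixed dimension.** Here the two errors differ, and the larger bandwidth is the riskier one.

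**Corollary 2.** *Fix $d$ and a small $\varepsilon$, and let $\Lambda\to\infty$. Then $W_d=\Lambda^{-\Theta(1)}$ for underestimation and $W_d=e^{-\Theta(\Lambda)}$ for overestimation.*

### 3.5 Using Several Bandwidths

Aggregated tests [Schrab et al., 2023] use a grid of bandwidths. Take $t_j=2+j/m$ for $j=1,\dots,m$. Let $E(d,m)$ be the infimum of the exponents $E$ such that $\max_jF(t_j)\ge(F(1)/4)^E$ for all $p,q$ on $\mathbb R^d$.

**Theorem 4.** *For the Gaussian kernel, $E(d,m)\asymp1+(\log d)/m$, with absolute constants. The upper bound also holds for the Laplace kernel.*

## 4 The Power of the Median Heuristic in High Dimensions

A small MMD need not mean low power, so we examine the test itself. We use the level-$\alpha$ permutation test based on the unbiased estimator $\mathrm{MMD}_u^2$, with $n$ points in each sample.

At a deterministic bandwidth, $n\ge C_\alpha/F(\tau)$ gives power at least $0.9$. This standard fact follows from (5) and (6) in Appendix H. By Theorem 1, for fixed $\varepsilon$ and $\tau$, polynomially many samples suffice against every pair with $F(1)\ge\varepsilon^2$. The next result shows that a constant-factor change of bandwidth can cost any integer power of $d$, even when the bandwidth is computed from the data.

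**Theorem 5.** *For each $k\ge1$ there are probability vectors $(p_a)$ and $(q_a)$ on $\{1,\dots,k+2\}$ such that*
$$p=\sum_ap_a\,\mathcal N(0,aI/d),\qquad q=\sum_aq_a\,\mathcal N(0,aI/d)$$
*have $KL(p,q)$ converging to a finite positive limit, and the following holds. Use the Gaussian kernel, with $\gamma$ equal to $\lambda$ times the median pairwise distance of the pooled sample. As $n,d\to\infty$:*

*(a) For every fixed $\lambda\ne1$, the power tends to $1$.*

*(b) For $\lambda=1$, the power tends to $\alpha$ if $n/d^k\to0$, and to $1$ if $n/d^k\to\infty$.*

### 4.1 Independence Testing

HSIC is the squared MMD between a joint law and the product of its marginals. Our lower bounds on $F$ therefore apply to it, with $d=d_x+d_y$, when both bandwidths are scaled together.

The examples carry over too. Let $Y$ be a fair bit that selects whether $X\sim p$ or $X\sim q$. For the Gaussian kernel,
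$$\mathrm{HSIC}_t=\tfrac18(1-e^{-t})F(t),\qquad dCov^2=\frac1{16\sqrt\pi}\int_0^\infty F(t)\,t^{-3/2}dt.$$
For the pair in Theorem 5, HSIC is $O(d^{-k})$ at one bandwidth. Distance covariance averages over all bandwidths, and it stays bounded away from zero by (1) and Fatou's lemma.

## 5 Conclusion

Changing the bandwidth by a constant factor can reduce a constant MMD by any power of $d$, but the loss is always polynomial. In the worst case, overestimating is no safer than underestimating. We have not determined the order of $W_d$ at the thresholds $\varepsilon=\varepsilon_k$, nor the analogue of Theorem 3 for the Laplace kernel.

# Appendix

## A Proof of Lemma 1

For $z\in\mathbb H$, Fubini's theorem gives $F(z)=\int s_z(w)|\hat\mu(w)|^2dw$, where
$$s_z(w)=(4\pi z)^{-d/2}e^{-\|w\|^2/4z}\quad\text{(Gaussian)},\qquad s_z(w)=\prod_{j=1}^d\frac{z}{\pi(z^2+w_j^2)}\quad\text{(Laplace)}.$$
It suffices to show that $|s_z|\le e^{3dx^2}s_\tau$ along the curve.

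For the Gaussian kernel take $z=\tau/(1+iy)$ with $y=2x/\sqrt{1-x^2}$. Then $\delta(z,\tau)=y/\sqrt{4+y^2}=x$, and $|s_z|=(1+y^2)^{d/4}s_\tau\le e^{3dx^2}s_\tau$.

For the Laplace kernel take $z=\tau e^{i\theta}$ with $\tan(\theta/2)=x$. Then $\delta(z,\tau)=x$, and
$$|z^2+w_j^2|=|\tau^2e^{i\theta}+w_j^2e^{-i\theta}|\ge(\tau^2+w_j^2)\cos\theta.$$
Finally, $1/\cos\theta=(1+x^2)/(1-x^2)\le e^{3x^2}$ for $x\le\frac12$. ∎

## B Two Facts About Bounded Holomorphic Functions

For $0<r\le\frac12$ define
$$U_\tau(z)=\frac1r\int_0^r\log\frac1{\delta(z,z_\tau(x))}\,dx.$$
The triangle inequality gives $\delta(z,z_\tau(x))\ge|\delta(z,\tau)-x|$. Integrating, $0<U_\tau\le\log(2e/r)$.

**Proposition 1.** *Let $t_1,\dots,t_m>0$ and $U=\sum_jU_{t_j}$. Then*
$$\log\frac4{\max_jF(t_j)}\le3dr^2+\frac{\sup U}{U(1)}\log\frac4{F(1)}.$$

*Proof.* Let $A$ be the left side minus $3dr^2$. We may assume $A>0$. Put $\Gamma=\bigcup_jz_{t_j}([0,r])$. By Lemma 1, $\log|F/4|\le-A$ on $\Gamma$.

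The function $U$ is harmonic off $\Gamma$ and tends to $0$ on $\partial\mathbb H\cup\{\infty\}$. So $\log|F/4|+AU/\sup U$ is subharmonic on $\mathbb H\setminus\Gamma$, with upper limit at most $0$ at each boundary point. It is also nonpositive on $\Gamma$. By the maximum principle it is nonpositive at $1$. ∎

**Proposition 2.** *Fix $N\ge1$ and a compact set $J\subset(0,\infty)$. Let $f$ be holomorphic on $\mathbb H$ with $|f|\le4$, let $t\in J$, and let $0<r\le1/(2N)$. Suppose $|f(z_l)|\le\eta$ at points with $\delta(z_l,t)=lr$, for $l=0,\dots,N-1$. Then*
$$|f^{(j)}(t)|\le C_{N,J}\,r^{-j}(\eta+r^N)\qquad(0\le j<N).$$

*Proof.* Expand $f=\sum c_j\zeta^j$ in $\zeta=(z-t)/(z+t)$, so that $|c_j|\le4$. The polynomial $\sum_{j<N}c_jr^ju^j$ has modulus at most $\eta+8(Nr)^N$ at the points $u_l=\zeta(z_l)/r$. Since $|u_l|=l$, these points are bounded and at least $1$ apart. Lagrange interpolation gives $|c_j|r^j\le C(\eta+r^N)$ for $j<N$. Finally, $f^{(j)}(t)$ is a combination of $c_0,\dots,c_j$ with bounded coefficients. ∎

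## C Proof of Theorem 1

Put $s=\min(1,\sqrt{K/d})$ and $r=\rho s/4$. The strong triangle inequality for $\delta$ [Garnett, 1981, Ch. I] gives $\delta(1,z_\tau(x))\le(\rho+r)/(1+\rho r)$ for $x\le r$.

The function $r\mapsto\log\frac{1+\rho r}{\rho+r}$ equals $g$ at $0$. Its derivative is at least $-(1-\rho^2)/\rho\ge-2g/\rho$. Hence
$$U_\tau(1)\ge g(1-s/2)\ge g/(1+s).$$
Since $\log(4/F(1))\le2Kg$, Proposition 1 gives
$$\log\frac4{F(\tau)}\le\frac{3K}{16}+2K(1+s)\log\frac{8e}{\rho s}\le K+K\log\frac1{s^2}+4K\log\frac{8e}\rho.$$
The last step uses $s\log(1/s)\le1/e$ and $\frac3{16}+\frac2e<1$. The result follows because $e(8e)^4<10^6$ and $\rho^{4K}=(\varepsilon/2)^4$. ∎

## D Proof of Lemma 2

Let
$$H(t)=\frac{t^2}{(1+t)^4}\prod_j\frac{t-t_j}{t+t_j}.$$
By partial fractions, $H$ is the Laplace transform of a real, exponentially decaying function $\xi$, and $\int\xi=H(0)=0$.

At $t=iy$ the product has modulus $1$, and its derivative has modulus $\sum_j2t_j/(t_j^2+y^2)\le2M(1+y^{-2})$. Hence
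$$|H(iy)|\le\frac1{1+y^2},\qquad|H'(iy)|\le\frac{2M+1}{1+y^2}.$$
By Plancherel's theorem, $\|\xi\|_2\le C$ and $\|a\xi(a)\|_2\le C(1+M)$. Applying Cauchy–Schwarz on $[0,1+M]$ and on its complement gives $\|\xi\|_1\le C\sqrt{1+M}$.

So for an absolute $c_0\le1$, the measure $\nu=c_0(1+M)^{-1/2}\xi(a)\,da$ satisfies
$$\|\nu^+\|=\|\nu^-\|\le1,\qquad L_\nu=c_0(1+M)^{-1/2}H. \tag{3}$$
Add the same multiple of $\mathcal N(0,I)$ to $P_{\nu^+}$ and $P_{\nu^-}$ to obtain probability measures $p$ and $q$. Then (1) applies.

If all $t_j<1$, then $\delta(V,t_j)\ge\delta(1,t_j)$ when $V\in[1,2]$. If all $t_j>1$, the same holds when $V\in[\frac12,1]$. Each event has positive probability tending to $\frac12$, so its probability is bounded below uniformly in $d$. This proves the bound on $F(1)$.

If $t$ occurs $k$ times, then $|H(tV)|\le\frac1{16}\min(1,|V-1|)^k$. The chi-square bound $\mathbb P(|V-1|\ge u)\le2e^{-du^2/8}$, valid for $0<u<1$, gives
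$$\mathbb E\min(1,|V-1|)^{2k}\le2\,k!\,(8/d)^k.$$
Hence $F(t)\le(8k/d)^k$. ∎

## E Proof of Theorem 2

### The thresholds

By (2), each $|L_{\nu_i}(1)|$ is at most $1$. The pair of point masses $+1$ and $-1$ at $0$ then shows that $\varepsilon_0=\sqrt2$.

For a $k$-admissible pair, the Schwarz lemma gives
$$|L_{\nu_i}(z)|\le\|\nu_i\|\,\delta(z,\tau)^k, \tag{4}$$
so $\varepsilon_k\le2\rho^k$. The lower bound follows from (3) with $t_1=\dots=t_k=\tau$, since $\min(\tau,1/\tau)\le g/2$. The suprema are attained, by weak-* compactness in the dual of $C_0[0,\infty)$.

Suppose $\varepsilon_{k+1}=\varepsilon_k$, and take a maximizer for $k+1$. By symmetry we may assume $L_{\nu_1}(1)>0$. Both $\nu_1^+$ and $\nu_1^-$ are nonzero, because $L_{\nu_1}(\tau)=0$.

Consider pairs $(\sigma,\sigma')$ of positive measures with masses at most $\|\nu_1^+\|$ and $\|\nu_1^-\|$. Among them, $(\nu_1^+,\nu_1^-)$ maximizes $\int e^{-a}d(\sigma-\sigma')$ subject to
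$$\int a^je^{-\tau a}\,d(\sigma-\sigma')=0\qquad(j<k).$$
The range of the constraint map contains a neighbourhood of $0$, so Lagrange multipliers exist. Thus, for some polynomial $Q$ of degree less than $k$, the measure $\nu_1$ is carried by the global extrema of $e^{-a}-Q(a)e^{-\tau a}$.

By Rolle's theorem this function has at most $k$ critical points. Counting the endpoint $0$, $\nu_1$ consists of at most $k+1$ atoms. It annihilates $a^je^{-\tau a}$ for all $j\le k$, so it vanishes by the Vandermonde determinant. This contradiction shows that $\varepsilon_{k+1}<\varepsilon_k$.

### The upper bound when $\varepsilon<\varepsilon_k$

Choose a $k$-admissible pair with value greater than $\varepsilon^2$. For the Gaussian kernel let $\psi(w)=w^2/2$. For the Laplace kernel let
$$\psi(w)=\frac{\tau(1-\cos\beta w)}{1-e^{-\beta\tau}},$$
with $\beta>0$ small and fixed. Let $P_a$ have independent coordinates with characteristic function $e^{-a\psi/d}$. These are normal in the first case and compound Poisson in the second. Put $P_\nu=\int P_a\,\nu(da)$. As in (1),
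$$\iint e^{-tD}dP_\nu\,dP_\nu=\mathbb E\,L_\nu(S_t)^2,\qquad S_t=\frac1d\sum_j\psi(w_j),\quad w\sim s_t.$$

Let $p$ be the sum of $P_{\nu_1^+}$, the translate of $P_{\nu_2^+}$ by $Re_1$, and the multiple of $\mathcal N(0,R^2I)$ that makes the total mass $1$. Define $q$ likewise from $\nu_1^-$ and $\nu_2^-$. The kernel vanishes at infinity, so for fixed $d$,
$$F(t)\to\mathbb E\,L_{\nu_1}(S_t)^2+\mathbb E\,L_{\nu_2}(S_t)^2\qquad(R\to\infty).$$

The variable $S_\tau$ is an average of $d$ i.i.d. terms with mean $\tau$ and all moments finite. By (4), the limit at $t=\tau$ is at most $C\,\mathbb E(S_\tau-\tau)^{2k}=O(d^{-k})$.

As $d\to\infty$, $S_1$ converges in probability to its mean. That mean is $1$ for the Gaussian kernel, and tends to $1$ as $\beta\to0$ for the Laplace kernel. So the limit at $t=1$ exceeds $\varepsilon^2$ for small $\beta$ and large $d$. Hence $W_d=O(d^{-k})$.

### The lower bound when $\varepsilon>\varepsilon_{k+1}$

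Each $W_d$ is positive by Theorem 1. It therefore suffices to take pairs with $F_d(1)\ge\varepsilon^2$ and $F_d(\tau)=o(d^{-k})$ along a sequence $d\to\infty$, and to deduce that $\varepsilon\le\varepsilon_{k+1}$. We pass to subsequences freely.

*Step 1: a zero of high order.* By Montel's theorem, $F_d\to F_\infty$ locally uniformly. Apply Proposition 2 with $N=2k+1$, $r=d^{-1/2}$ and $z_l=z_\tau(lr)$. Lemma 1 allows $\eta=o(d^{-k})$. So $F_d^{(j)}(\tau)\to0$ for $j\le2k$, and
$$F_\infty(t)=O(|t-\tau|^{2k+1}).$$

*Step 2: reduction to finitely many coordinates.* In both cases $D(x,y)=\|\phi(x)-\phi(y)\|^2$ for a continuous map $\phi$ into an infinite-dimensional Hilbert space. For the Laplace kernel, take
$$\phi(x)=(1_{(-\infty,x_j]}-1_{(-\infty,0]})_{j\le d}\in L^2(\mathbb R)^d.$$
We push $p$ and $q$ forward by $\phi$ and work with the Gaussian kernel on that space. Let $\mathcal H_t$ be its RKHS.

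Take $f$ of unit norm in $\mathcal H_1$ with $\int f\,d\mu\ge\varepsilon$. Fix $\eta>0$ and let $m=\lceil\eta^{-2}\rceil$. We project $f$ onto a growing span of kernel sections. Whenever the residual exceeds $\eta$ in modulus at some point, we add the section at that point. This lowers the squared norm of the residual by more than $\eta^2$. After at most $m$ steps, the projection $\tilde f$ satisfies $\|f-\tilde f\|_\infty\le\eta$.

Choose an $m$-dimensional subspace containing the selected points. For a point $x$, let $y\in\mathbb R^m$ be its projection on this subspace and $a$ its squared distance from it. Then $\tilde f(x)=u(y)e^{-a}$ for some function $u$.

The kernel factorizes over the subspace and its complement. So for any $v$, the $\mathcal H_t$-norm of $v(y)e^{-ta}$ equals the norm of $v$ in the Gaussian RKHS on $\mathbb R^m$, which is given by
$$\|v\|_t^2=c_m\,t^{m/2}\int|\hat v(w)|^2e^{\|w\|^2/4t}dw.$$
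In particular $\|u\|_{t=1}\le1$. Hence $u$ is $\sqrt2$-Lipschitz and $\|u\|_{L^2}\le C_m$.

*Step 3: two measures on the half-line.* Let $A_1=\sup u^+$ and $A_2=\sup u^-$. Suppose $u(y)=b\ge0$ and $u(y')=-b'\le0$. Pairing $u$ with $be^{-\|\cdot-y\|^2}-b'e^{-\|\cdot-y'\|^2}$ and using positivity of the kernel gives $b^2+b'^2\le(b^2+b'^2)^{1/2}$. Together with $|u|\le1$, this shows that $A_1^2+A_2^2\le1$.

Let $\nu_1$ and $\nu_2$ be the images of $(u^+/A_1)\mu$ and $(u^-/A_2)\mu$ under $x\mapsto a$, with $0/0=0$. The two weights sum to at most $1$, so (2) holds. Also
$$\varepsilon-2\eta\le\int\tilde f\,d\mu=A_1L_{\nu_1}(1)-A_2L_{\nu_2}(1).$$
Pass to limits of the $A_i$ and weak-* limits of the $\nu_i$, keeping the same names. The last inequality and (2) persist. If a limit $A_i$ is zero, replace $\nu_i$ by zero.

*Step 4: the limits are $(k+1)$-admissible.* Fix a probability density on $\mathbb R^m$ with finite first moment and compactly supported Fourier transform. Shrink it by a factor $R$, and convolve $u^+$ with it to obtain $v$. Then $\|v-u^+\|_\infty\le C_m/R$. Also $\|v\|_t\le C(m,R,\tau)$ for $t\in[\tau/2,2\tau]$, uniformly in $d$.

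The functions $G_d(t)=\int v(y)e^{-ta}d\mu$ are holomorphic and bounded by $2$ on $\mathbb H$. On $[\tau/2,2\tau]$ they satisfy $|G_d(t)|\le\|v\|_tF_d(t)^{1/2}$. By Step 1, any subsequential limit $G$ is $O(|t-\tau|^{k+1/2})$ on this interval. Being holomorphic, $G$ vanishes to order at least $k+1$ at $\tau$.

Moreover, $|G-A_1L_{\nu_1}|\le2C_m/R$ on $\mathbb H$. Letting $R\to\infty$ in Cauchy's estimates shows that $A_1L_{\nu_1}$ vanishes to order at least $k+1$ at $\tau$. The same argument applies to $u^-$ and $\nu_2$.

The pair is therefore $(k+1)$-admissible, and Cauchy–Schwarz gives $\varepsilon-2\eta\le\varepsilon_{k+1}$. Let $\eta\to0$. ∎

## F Proof of Theorem 3

Since $\Lambda\ge2$, we have $\ell\le K\log3$. Lemma 2 with $t_1=\dots=t_k=\tau$ shows that
$$W_d\le(8k/d)^k\quad\text{whenever}\quad\frac{c\,e^{-2kg}}{1+kg}\ge4e^{-2\ell}.$$
For fixed $\theta\in(0,1)$, this condition holds with $k=\lfloor\theta K\rfloor$ once $\ell$ is large enough.

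**Part (a).** This choice of $k$ gives $\log(1/W_d)\ge(\theta-o(1))K\log(d/K)$ for every $\theta<1$. Theorem 1 gives $\log(1/W_d)\le K\log(d/K)+O(K)$.

**Part (b), upper bounds.** Theorem 1 gives $\log(1/W_d)\le CK\log(2+d/K)$ in all cases.

Suppose $\tau>1$ and $K>d$. Put $\tau'=\min\{\tau,\max(2,d/\ell)\}$. The value of $K$ at $\tau'$ is at most $\ell+d$, so Theorem 1 gives $\log(1/F(\tau'))\le C(\ell+d)$. By the formula in Appendix A, $t^{d/2}F(t)$ is nondecreasing. Since $\tau/\tau'\le3K/d$,
$$\log(1/F(\tau))\le C(\ell+d)+\tfrac d2\log(3K/d)\le C\big(\ell+d\log(1+K/d)\big).$$

**Part (b), lower bounds.** If $K\le d/100$, take $k=\lfloor K/2\rfloor$ above. Now suppose $K>d/100$, so that $K\log(2+d/K)\asymp K$.

For $\tau<1$, put $R=2\sqrt\ell\ge2$. Let $p$ and $q$ live on the first coordinate axis, with densities
$$(1\pm\cos Rx)\,\frac{1-\cos x}{\pi x^2}.$$
Then $\hat\mu(w)=(1-|w_1-R|)_++(1-|w_1+R|)_+$. Integrating $\hat\mu^2$ against $\mathcal N(0,2t)$ gives
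$$F(1)\ge ce^{-R^2/4}\ge\varepsilon^2,\qquad F(\tau)\le\mathbb P(|\mathcal N(0,2\tau)|\ge R/2)\le e^{-\ell/4\tau}\le e^{-K/2}.$$

For $\tau>1$, put $\sigma=\varepsilon^{-4/d}-1$. Let $p=\mathcal N(0,\sigma I/4)$, and let $q$ be a translate of $p$. As the translation grows, $F(t)\to2(1+\sigma t)^{-d/2}$, which equals $2\varepsilon^2$ at $t=1$. Since $\sigma\tau\ge4\tau\log(1/\varepsilon)/d\ge K/d$,
$$\log(2/W_d)\ge\max\{\log(1/\varepsilon^2),\ \tfrac d2\log(1+K/d)\}.$$
This gives the claim both for $d/100<K\le d$ and for $K>d$. ∎

## G Proof of Theorem 4

Apply Proposition 1 with $r=1/(24m\sqrt d)$. Given $z\in\mathbb H$, let $t_i$ be a grid point nearest to $z$ in the metric $\delta$. We have $\delta(t_i,t_j)\ge|i-j|/(6m)$. So for $j\ne i$, the arc at $t_j$ is at distance at least $|i-j|/(24m)$ from $z$. Therefore
$$U(z)\le\log\frac{2e}r+2\sum_{l=1}^m\log\frac{24m}l\le\tfrac12\log d+Cm.$$
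Every arc lies within distance $13/24$ of $1$, so $U(1)\ge m/2$. Since $3dr^2<\log4$, we obtain $E(d,m)\le C(1+(\log d)/m)$.

Replacing $\mu$ by a small multiple of itself shows that $E(d,m)\ge1$. For the Gaussian kernel, Lemma 2 gives a pair with $F(1)/4\ge e^{-Cm}$ and $\max_jF(t_j)\le8/d$. Hence $E(d,m)\ge\log(d/8)/(Cm)$. Together these two bounds give the claim. ∎

## H Proof of Theorem 5

### Two standard moment bounds

For a symmetric kernel $h$, let $T[h]$ be $n$ times the unbiased MMD statistic. The Hoeffding decomposition gives
$$\mathbb E\,T[h]=n\iint h\,d\mu\,d\mu,\qquad\operatorname{Var}T[h]\le C\Big(n\sup_x\Big|\int h(x,\cdot)\,d\mu\Big|^2+\mathbb E\,h^2\Big), \tag{5}$$
where $\mathbb E\,h^2$ is taken over two independent draws from $(p+q)/2$.

Let $T^*[h]$ be the statistic after a uniformly random relabelling of the pooled sample $Z$. Then
$$\mathbb E\big(T^*[h]^2\mid Z\big)\le Cn^{-2}\sum_{i\ne j}h(Z_i,Z_j)^2. \tag{6}$$
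To see this, write $T^*[h]=\sum_{i\ne j}c_{ij}h(Z_i,Z_j)$, where $c_{ij}$ is $1/(n-1)$ within groups and $-1/n$ across groups. Every row of $(c_{ij})$ sums to zero. By exchangeability, $\mathbb E\,c_{ij}c_{i'j'}$ is $O(n^{-2})$, $O(n^{-3})$ or $O(n^{-4})$ when the two pairs share two, one or no indices. Cauchy–Schwarz then gives (6).

This argument allows $h$ to depend on the pooled sample. In particular, the permutation critical value is at most a constant $C_\alpha$ whenever $|h|\le1$.

### The pair and its median

Put $\tau=1/4$. Define $\nu$ on $\{1,\dots,k+2\}$ by
$$L_\nu(t)=c_1e^{-t}(1-e^{-t})(e^{-\tau}-e^{-t})^k.$$
The total mass of $\nu$ is zero. The only positive zero of $L_\nu$ is $\tau$, and it has order $k$. Let $\pi$ be a strictly positive probability vector with $\pi_1=0.9$. Take $(p_a)=\pi+\nu/2$ and $(q_a)=\pi-\nu/2$, with $c_1>0$ small enough that all weights are positive.

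We attach to each observation its mixture label $a$. By data processing, $KL(p,q)$ is at most the divergence between the two weight vectors. It converges to that value, because $\|X\|^2$ identifies the label with probability tending to $1$.

The fraction of pooled pairs in which both labels equal $1$ tends to $0.81$. For each such pair $D\sim2V$, so $\mathbb P(|D-2|>B/\sqrt d)\le8/B^2$. By Markov's inequality, with probability $1-O(B^{-2})-o(1)$, more than half of all pairs have $|D-2|\le B/\sqrt d$. The median heuristic therefore selects
$$\hat t=\tau+O_P(d^{-1/2}).$$
Write $T(t)=T[e^{-tD}]$.

### Part (a)

On compact subsets of $(0,\infty)$, $T(t)/n$ is Lipschitz in $t$ with a deterministic constant. By (1) and (5),
$$T(\hat t/\lambda^2)/n\to L_\nu(\tau/\lambda^2)^2>0$$
in probability. The critical value is bounded, so the power tends to $1$.

### Part (b)

Fix $B$ and let $\mathcal I=\{t:|t-\tau|\le B/\sqrt d\}$. The probability that $\hat t\in\mathcal I$ can be made arbitrarily close to $1$. For large $d$,
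$$cd^{-k}\le F(t)\le Cd^{-k}\qquad(t\in\mathcal I). \tag{7}$$
The upper bound follows from (1) and $|L_\nu(s)|\le C|s-\tau|^k$. For the lower bound, the central limit theorem shows that the event $1\le\sqrt d\,(tV-\tau)\le2$ has probability bounded below, uniformly on $\mathcal I$.

The function $f_t(x)=\int e^{-tD(x,\cdot)}d\mu$ is holomorphic in $t$ and bounded by $2$. For real $t$ it satisfies $|f_t(x)|\le F(t)^{1/2}$. Apply Proposition 2 with $N=k+1$, $r=d^{-1/2}$ and real points $z_l$, using (7) with a larger $B$. This gives
$$\sup_x|\partial_tf_t(x)|\le Cd^{(1-k)/2}\qquad(t\in\mathcal I).$$

Put $\Delta(t)=T(t)-nF(t)$ and $\kappa=n/d^k$. By (5), $\mathbb E\,\Delta(\tau)^2\le C(\kappa+1)$, and $\mathbb E\,\Delta'(t)^2\le C(\kappa d+1)$ on $\mathcal I$. Integrating over $\mathcal I$,
$$\mathbb E\sup_{t\in\mathcal I}|\Delta(t)-\Delta(\tau)|\le C(\sqrt\kappa+d^{-1/2}). \tag{8}$$

If $\kappa\to\infty$, then $\inf_{\mathcal I}T\ge c\kappa-O_P(\sqrt\kappa)\to\infty$. So the power tends to $1$.

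If $\kappa\to0$, then (7) and (8) give $T(\hat t)=T(\tau)+o_P(1)$. Let $h_0=e^{-\tau(a+a')}$, a kernel on the labels, and put $h=e^{-\tau D}-h_0$. Since $L_\nu(\tau)=0$, integrating $h_0$ against $\mu$ in one argument gives zero. Since $D-a-a'\to0$ in probability, $\mathbb E\,h^2\to0$. By (5) and (7), $T[h]\to0$ in $L^2$. Hence
$$T(\hat t)=T[h_0]+o_P(1).$$
By (6) and $\hat t\to\tau$, we also have $T^*[e^{-\hat tD}]=T^*[h_0]+o_P(1)$.

Let $\bar u_1,\bar u_2$ and $s_1^2,s_2^2$ be the means and unbiased variances of $e^{-\tau a}$ in the two samples. Then
$$T[h_0]=n(\bar u_1-\bar u_2)^2-s_1^2-s_2^2.$$
The two population means are equal. So the two population variances sum to $2\sigma^2$, where $\sigma^2>0$ is the variance of $e^{-\tau a}$ under $\pi$. The central limit theorem gives $T[h_0]\rightsquigarrow2\sigma^2(\chi_1^2-1)$.

The central limit theorem for sampling without replacement gives the same limit for the conditional law of $T^*[h_0]$. This limit has a continuous distribution function that is strictly increasing on its support. The critical value therefore converges in probability to its $(1-\alpha)$-quantile, and the power tends to $\alpha$. ∎
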